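# A Short Proof of the Rao–Wu–Shao Theorem on the Number of Regression Models in Regression Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao, Wu, and Shao showed, under moment and design conditions, that their penalized M-estimation criterion almost surely comes to prefer the true partition to any given nonrandom, nested sequence of partitions with a wrong number of classes. This note gives a short, self-contained proof. It covers all four of their sets of conditions, as well as penalties $c\log\log n$ with $c$ large enough. Overfitting and underfitting are both handled by convexity and a single deviation bound for the loss at a nonrandom point.

## 1. Introduction

In regression clustering, each observation follows one of several linear models, and neither the labels nor the number of models is known. Shao and Wu [1] studied a penalized least squares criterion for choosing this number. Rao, Wu, and Shao [2] replaced the square by a general convex loss and called the resulting criterion MR-C. Their main result, in [2, Section 4], compares the true partition with a given nested sequence of competing partitions. The least squares and robust procedures are reviewed by Qian et al. [3].

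The argument in [2] uses a counting lemma from [1] and three further lemmas, for whose proofs the reader is referred to the methods of Wu and Zen [4]. These three lemmas supply a strong law for the remainder in a linearization of the loss, iterated logarithm bounds for the score, the estimator, and the minimized loss, and a linear lower bound away from the true parameter. We know of no other proof. Related iterated logarithm bounds are given by Brunel et al. [5] for identically distributed observations and by Yang et al. [6] for smooth likelihoods with bounded design. Neither setting contains that of [2], where the loss may be nonsmooth and the nonrandom design may be unbounded.

The proof below does not linearize the loss, and it needs no limit theorem for the score or the estimator. We bound the deviation of the loss itself from its mean at one nonrandom point. At distance of order $(\log\log n/n)^{1/2}$ from the true parameter, this bound rules out overfitting. At a fixed distance, the same bound rules out underfitting. The probabilistic tools are Doob's maximal inequality and the Borel–Cantelli lemma.

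The individual devices are classical. Exponential bounds along a geometric sequence of sample sizes come from the usual proof of the law of the iterated logarithm. The passage from pointwise to uniform bounds for convex functions is in Rockafellar [7, Section 10]. Its use for rescaled convex criteria is developed by Pollard [8], Niemiro [9], and Hjort and Pollard [10], among others, and [9] obtains almost sure rates in this way. What is offered here is the reduction of the whole theorem to one pointwise estimate.

Sections 2 and 3 describe the model and the assumptions. Section 4 states the theorem and derives it from a lower bound for a single regression model. That bound is proved in full in the appendix.

## 2. Notation and preliminaries

In [2, (4.1) and (4.2)], both the true and the competing partitions of $\{1,\dots,n\}$ are nested for large $n$, meaning that each class can only gain members as $n$ grows. Such a sequence is eventually the restriction of one partition of the positive integers. We therefore fix two nonrandom partitions of the positive integers, the true one $\{\mathcal O_1,\dots,\mathcal O_{k_0}\}$ and a competitor $\{\mathcal C_1,\dots,\mathcal C_k\}$. Their restrictions to $\{1,\dots,n\}$ are denoted by $\Pi_0^{(n)}$ and $\Pi^{(n)}$.

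The observations satisfy
$$
y_j=x_j'\beta_{0i}+e_j,\qquad j\in\mathcal O_i. \tag{2.1}
$$
Here the $x_j\in\mathbb R^p$ are nonrandom and $\beta_{01},\dots,\beta_{0k_0}$ are distinct. Within each component $\mathcal O_i$, the errors are independent and identically distributed.

Given a loss $\rho$, a strictly increasing function $q$, and constants $A_n$, the criterion is
$$
R_n(\Pi^{(n)})=\sum_{s=1}^k\ \sum_{j\in\mathcal C_s,\ j\le n}\rho(y_j-x_j'\hat\beta_s)+q(k)A_n, \tag{2.2}
$$
where $\hat\beta_s$ is any minimizer of the $s$th inner sum. The value $R_n(\Pi_0^{(n)})$ is defined in the same way.

We call the sets $\mathcal C_s\cap\mathcal O_i$ *cells*. Put $n_{si}=|\mathcal C_s\cap\mathcal O_i\cap\{1,\dots,n\}|$ and $n_i=\sum_s n_{si}$. When a single infinite cell is under discussion, we renumber its members $1,2,\dots$ in order and write
$$
L_m(b)=\sum_{j=1}^m\bigl[\rho(e_j-x_j'b)-\rho(e_j)\bigr],\qquad
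W_m=\sum_{j=1}^m x_jx_j',\qquad
d_m^2=\max_{j\le m}x_j'W_m^{-1}x_j. \tag{2.3}
$$

## 3. Assumptions

We keep the labels of [2]. Let $\psi$ be a choice of subgradient of $\rho$. Conditions involving $e$ are imposed on the error law of every component, with constants that may depend on the component.

- **(A)** There is $a_0>0$ such that $n_i\ge a_0n$ for all $i$ and all large $n$.
- **(B1)** $\rho:\mathbb R\to\mathbb R$ is convex.
- **(C1)** $\mathrm E\psi(e)=0$, and $\mathrm E\psi(e+u)=au+o(|u|)$ as $u\to0$, for some $a>0$.
- **(C2)** There are $\zeta,h_0>0$ such that $\psi(u+h_0)-\psi(u)\le\zeta$ for all $u$.
- **(C3)** There is $\Delta>0$ such that $\mathrm E\exp\{t\psi(e)\}<\infty$ for $|t|\le\Delta$.
- **(C4)** $\mathrm E|\psi(e)|^3<\infty$.
- **(Z)** $A_n/n\to0$ and $A_n/\log\log n\to\infty$.

The remaining conditions are imposed on every infinite cell.

- **(B3)** $\liminf_m m^{-1}\mathrm EL_m(b)\ge g(b)$ for every $b$, where $g\ge0$ is convex on $\mathbb R^p$ and strictly convex near $0$.
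- **(X)** There are $a_1,a_2>0$ such that the eigenvalues of $W_m$ lie in $[a_1m,a_2m]$ for large $m$.
- **(X1)** $d_m(\log\log m)^{1/2}\to0$.
- **(X2)** $d_m=O((\log m)^{-1-\iota})$ for some $\iota>0$.
- **(X3)** $d_m=O(m^{-1/2})$.

Note that (X3) implies (X2), and (X2) implies (X1).

*Remark 3.1.* These conditions ask no more than their counterparts in [2]. There the second group is imposed on components and their subsets, and (C1) also requires unimodality and that the discontinuities of $\psi$ have probability zero. Assumption (B2) of [2], that $\mathrm E\rho(e)$ is finite, is not needed.

*Remark 3.2.* By (C1), $\psi$ takes both signs, so $\rho(u)\to\infty$ as $|u|\to\infty$. Hence $\rho$ is bounded below and the minima in (2.2) are attained.

## 4. Limiting behavior of the criterion

**Theorem 4.1.** *Fix nonrandom partitions as in Section 2, with $k\ne k_0$. Suppose that (A), (B1), (C1), (C2), and (X) hold, together with both of the following:*

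*(a) either (C3) and (X1), or (C4) and (X2);*

*(b) either (B3) or (X3).*

*If (Z) holds, then*
$$
D_n:=R_n(\Pi^{(n)})-R_n(\Pi_0^{(n)})\longrightarrow\infty\quad\text{a.s.} \tag{4.1}
$$
*In particular, almost surely $D_n>0$ for all large $n$. The same conclusion holds for $A_n=c\log\log n$ whenever $c$ exceeds a certain nonrandom constant.*

*Proof.* Choose $r>0$ so that the open balls of radius $r$ about $\beta_{01},\dots,\beta_{0k_0}$ are disjoint. There are nonrandom $C,\delta>0$ such that, almost surely, for all large $n$, all $s,i$, and all $b\in\mathbb R^p$,
$$
\sum_{j\in\mathcal C_s\cap\mathcal O_i,\ j\le n}\bigl[\rho(e_j-x_j'b)-\rho(e_j)\bigr]\ \ge\ \delta n_{si}\mathbf 1\{|b|\ge r\}-C\log\log n. \tag{4.2}
$$
For an infinite cell, this is Lemma A.3 below. For a finite cell, it holds because $\rho$ is bounded below and $n_{si}$ is bounded. There are finitely many cells, so common constants can be chosen.

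Inserting the true parameters gives $R_n(\Pi_0^{(n)})\le\sum_{j\le n}\rho(e_j)+q(k_0)A_n$. Take $b=\hat\beta_s-\beta_{0i}$ in (4.2) and sum over the cells to obtain
$$
D_n\ \ge\ \delta\sum_{s,i}n_{si}\mathbf 1\{|\hat\beta_s-\beta_{0i}|\ge r\}-kk_0C\log\log n+\bigl(q(k)-q(k_0)\bigr)A_n. \tag{4.3}
$$

*Case 1: $k>k_0$.* The first term is nonnegative and $q(k)>q(k_0)$. Thus $D_n\to\infty$ under (Z), and also when $A_n=c\log\log n$ with $c>kk_0C/(q(k)-q(k_0))$.

*Case 2: $k<k_0$.* For each $n$, one of the $k_0$ disjoint balls contains none of the $k$ points $\hat\beta_s$. If it is the $i$th, the first term in (4.3) is at least $\delta n_i\ge\delta a_0n$. The other terms are $o(n)$ for either choice of penalty, so $D_n\to\infty$. ∎

*Remark 4.2.* The theorem contains the result of [2, Section 4], the three variants in [2, Remark 4.1], and the assertion in [2, Remark 4.2] about a penalty of the Hannan–Quinn type [11]. Assumption (A) is absent from the list opening Section 4 of [2], but it is used there in (4.14).

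*Remark 4.3.* The theorem concerns a competitor fixed in advance, as does the result of [2] (see Remark 4.3 there). It cannot be extended to the minimum of $R_n$ over all partitions, as a familiar example shows. Let $k_0=p=1$, $x_j=1$, $\rho(u)=u^2$, and $e_j\sim N(0,1)$. By the strong law, the residual sum of squares is $n+o(n)$ with one class. It is $(1-2/\pi)n+o(n)$ when the sample is split by the sign of $e_j$. No penalty of order $o(n)$ offsets this gain.

## Appendix

Fix an infinite cell and use the notation (2.3). Throughout, we assume (B1), (C1), (C2), (X), and conditions (a) and (b) of Theorem 4.1.

The letter $N$ always denotes a power of two, $N\ge4$. Put
$$
\ell_N=\log\log N,\qquad t_N=(\ell_N/N)^{1/2},\qquad \mu_m=\max_{j\le m}|x_j|.
$$
By (X), $\mu_m^2\le a_2md_m^2$ for large $m$. Since (X1) holds under either alternative in (a),
$$
\mu_Nt_N\le d_N(a_2\ell_N)^{1/2}\longrightarrow0. \tag{A.1}
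$$

By (C2) and the monotonicity of $\psi$, there is a constant $\kappa$ such that $|\psi(z-t)-\psi(z)|\le\kappa(1+|t|)$ for all $z,t$. With $\xi=|\psi(e)|+\kappa$, it follows that
$$
|\rho(e-u)-\rho(e)|=\Bigl|\int_0^u\psi(e-t)\,dt\Bigr|\le|u|(1+|u|)\,\xi. \tag{A.2}
$$

Let $G(u)=\mathrm E[\rho(e-u)-\rho(e)]=-\int_0^u\mathrm E\psi(e-t)\,dt$. By (C1), $G(u)=au^2/2+o(u^2)$ as $u\to0$. Being convex, $G$ is therefore nonnegative, and by (A.2) it is $O(u^2)$ at infinity. Since $\mathrm EL_m(b)=\sum_{j\le m}G(x_j'b)$, condition (X) gives constants $\alpha,\gamma,\eta>0$ such that, for large $m$,
$$
\begin{aligned}
0\le \mathrm EL_m(b)&\le\gamma m|b|^2&&\text{for all }b,\\
\mathrm EL_m(b)&\ge2\alpha m|b|^2&&\text{if }\mu_m|b|\le\eta.
\end{aligned} \tag{A.3}
$$

The first lemma is the only deviation estimate in the proof.

**Lemma A.1.** *There is a nonrandom $B>0$ such that, for each nonrandom sequence $(b_N)$ in $\mathbb R^p$, almost surely for all large $N$,*
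$$
\max_{m\le N}|L_m(b_N)-\mathrm EL_m(b_N)|\le B\,|b_N|\,(1+\mu_N|b_N|)\,(N\ell_N)^{1/2}. \tag{A.4}
$$

*Proof.* We may ignore those $N$ for which $b_N=0$. For $j\le N$, suppressing the dependence on $N$, put
$$
Z_j=\frac{t_N\,[\rho(e_j-x_j'b_N)-\rho(e_j)]}{|b_N|(1+\mu_N|b_N|)},\qquad w_j=\frac{t_N|x_j'b_N|}{|b_N|},\qquad \xi_j=|\psi(e_j)|+\kappa.
$$
We must show that eventually $\max_{m\le N}|\sum_{j\le m}(Z_j-\mathrm EZ_j)|\le B\ell_N$. By (A.2), (A.1), and (X), for large $N$,
$$
|Z_j|\le w_j\xi_j,\qquad \max_{j\le N}w_j\le\mu_Nt_N\to0,\qquad \sum_{j\le N}w_j^2\le a_2\ell_N. \tag{A.5}
$$

Under (C3), let $Y_j=Z_j$ and $V=a_2\mathrm E[\xi^2\exp(\Delta\xi/2)]$. Under (C4) and (X2), let instead $Y_j=Z_j\mathbf 1\{|Z_j|\le1\}$ and $V=3a_2\mathrm E\xi^2$. In both cases $V<\infty$, and (A.5) gives
$$
\sum_{j\le N}\mathrm E\bigl[Y_j^2\exp|Y_j|\bigr]\le V\ell_N
$$
for large $N$. The inequalities $1+z\le\exp z\le1+z+z^2\exp|z|$ imply
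$$
\mathrm E\exp\{\pm(Y_j-\mathrm EY_j)\}\le\exp\bigl\{\mathrm E[Y_j^2\exp|Y_j|]\bigr\}.
$$

Doob's inequality states that $\mathrm P(\max_{m\le N}S_m\ge\lambda)\le \mathrm ES_N/\lambda$ for a nonnegative submartingale $(S_m)$ and $\lambda>0$. The $Y_j$ are independent, so it applies to $S_m=\exp\{\pm\sum_{j\le m}(Y_j-\mathrm EY_j)\}$ and yields
$$
\mathrm P\Bigl(\max_{m\le N}\Bigl|\sum_{j\le m}(Y_j-\mathrm EY_j)\Bigr|\ge(V+2)\ell_N\Bigr)\le2\exp(-2\ell_N)=\frac{2}{(\log N)^2}.
$$
This is summable over powers of two. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur.

Replacing $Y_j$ by $Z_j$ changes the maximum by at most $U_N+\mathrm EU_N$, where $U_N=\sum_{j\le N}|Z_j-Y_j|$. In the first case, $U_N=0$. In the second, (A.5), (A.1), and (X2) give
$$
\mathrm EU_N\le\sum_{j\le N}\mathrm E|Z_j|^3\le a_2\mu_Nt_N\ell_N\,\mathrm E\xi^3=O\bigl(\ell_N^{3/2}(\log N)^{-1-\iota}\bigr).
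$$
This too is summable over powers of two, so $U_N+\mathrm EU_N\to0$ almost surely. Take $B=V+3$. ∎

The second lemma is deterministic. It is a one-sided form of the standard convexity lemma [7, Theorems 10.6 and 10.8], and we include its proof.

**Lemma A.2.** *Let $f_m:\mathbb R^p\to\mathbb R$ be convex with $f_m(0)=0$, and let $h:\mathbb R^p\to\mathbb R$ be continuous. Suppose that $\sup_mf_m(v)<\infty$ and $\liminf_mf_m(v)\ge h(v)$ for every $v\in\mathbb Q^p$. Then, for every nonempty compact set $K$,*
$$
\liminf_m\ \min_Kf_m\ \ge\ \min_Kh.
$$

*Proof.* Let $K$ lie in the ball $|v|\le M$. The ball $|v|\le M+2$ lies in a cube with rational vertices, so the $f_m$ have a common upper bound $H$ on it. On the same ball, $f_m(v)\ge-f_m(-v)\ge-H$. Prolonging any segment in $|v|\le M+1$ by one unit and comparing slopes shows that each $f_m$ is $2H$-Lipschitz on $|v|\le M+1$.

For $0<\varepsilon<1$, choose a finite set $F\subset\mathbb Q^p$ within Hausdorff distance $\varepsilon$ of $K$. Then $\min_Kf_m\ge\min_Ff_m-2H\varepsilon$, so $\liminf_m\min_Kf_m\ge\min_Fh-2H\varepsilon$. Let $\varepsilon\to0$ and use the continuity of $h$. ∎

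**Lemma A.3.** *Let $r>0$. There are nonrandom $C,\delta>0$ such that, almost surely for all large $m$,*
$$
\text{(i)}\quad\inf_{b\in\mathbb R^p}L_m(b)\ge-C\log\log m,\qquad\qquad
\text{(ii)}\quad\inf_{|b|\ge r}L_m(b)\ge\delta m.
$$

*Proof.* For $m\ge4$, let $N$ be the power of two with $m\le N<2m$. Since $L_m$ is convex and $L_m(0)=0$,
$$
L_m(\lambda b)\ge\lambda L_m(b)\qquad\text{for }\lambda\ge1. \tag{A.6}
$$
Thus a positive lower bound on a sphere about $0$ persists outside that sphere.

(i) Put $f_m(v)=L_m(t_Nv)/\ell_N$ and fix $v$. By (A.1) and (A.3),
$$
\alpha|v|^2\le\mathrm Ef_m(v)\le\gamma|v|^2
$$
for large $m$. By (A.1) and Lemma A.1 with $b_N=t_Nv$,
$$
\limsup_m|f_m(v)-\mathrm Ef_m(v)|\le B|v|\quad\text{a.s.}
$$
Since $\mathbb Q^p$ is countable, Lemma A.2 applies almost surely with $h(v)=\alpha|v|^2-B|v|$.

This function is positive on the sphere $|v|=2B/\alpha$ and is everywhere at least $-B^2/(4\alpha)$. Apply Lemma A.2 to that sphere and to the closed ball it bounds. For large $m$, we get $f_m\ge-1-B^2/(4\alpha)$ on the ball and $f_m>0$ on the sphere. By (A.6), $f_m>0$ outside the ball too. As $\ell_N\le2\log\log m$ for large $m$, (i) follows with $C=2+B^2/(2\alpha)$.

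(ii) Now put $f_m(v)=L_m(v)/m$ and fix $v$. By (A.3), $\mathrm Ef_m(v)$ is bounded. By (A.1) and Lemma A.1 with $b_N=v$, almost surely for large $m$,
$$
|f_m(v)-\mathrm Ef_m(v)|\le2B|v|\,(t_N+\mu_Nt_N|v|)\longrightarrow0.
$$
Moreover, $\liminf_m\mathrm Ef_m(v)\ge h(v)$ for a continuous function $h$ that is positive away from $0$:

- Under (B3), take $h=g$, which is finite and convex, hence continuous. Here $g(0)=0$ because $L_m(0)=0$. A second zero would make $g$ vanish on a segment starting at $0$, contrary to strict convexity near $0$.
- Under (X3), $\mu=\sup_m\mu_m$ is finite because $\mu_m^2\le a_2md_m^2$ for large $m$. By (A.3) and the expectation of (A.6), we may take $h(v)=2\alpha\min(|v|,\eta/\mu)^2$.

Put $\delta=\frac12\min_{|v|=r}h(v)>0$. By Lemma A.2, almost surely $f_m\ge\delta$ on the sphere $|v|=r$ for all large $m$. Now (A.6) gives (ii). ∎
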